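# An Anchored Deflation Method with Optimal Deterministic Matrix–Vector Complexity for Linearly Constrained Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a continuous monotone mapping $f$ and constraints $Ax=b$, $x\in X$, which has a primal-dual solution within distance $R$ of the starting point. We give a deterministic method whose iterates converge to the nearest primal-dual solution. It reaches residual $\varepsilon$ after $O(\min_{k\ge0}\{k+1+\sigma_{k+1}R/\varepsilon\})$ products with $A$ and $A^\top$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $A$, which need not be known. This holds for the initial step size $R/\varepsilon$; any other choice adds one logarithmic term. For every prescribed list of singular values, the bound is optimal among deterministic methods up to an absolute constant. If $f$ has a known Lipschitz constant $L$, a variant given $R$ and $\varepsilon$ attains this bound together with the optimal number $O(1+LR/\varepsilon)$ of evaluations of $f$.

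**AMS Subject Classification:** 90C33, 65K15, 90C60

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be a closed convex set onto which one can project, and let $f:X\to\mathbb R^n$ be continuous and monotone. The problem VI$(f,S)$ asks for $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in X\mid Ax=b\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. With a multiplier $y$ for the equations, one obtains the problem VI$(F,\Omega)$ in $u=(x,y)$, where $\Omega=X\times\mathbb R^m$ and

$$F(u)=Ku+h(u),\qquad K=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad h(u)=\begin{pmatrix}f(x)\\-b\end{pmatrix}.\tag{2}$$

Its solution set is denoted by $\Omega^*$.

Sun and Liu [1, Theorem 3.2] showed that, if $\Omega^*\ne\emptyset$, a two-stage descent method converges to a point of $\Omega^*$. Their method uses values of $f$, projections onto $X$ and products with $A$ and $A^\top$. No rate is given.

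When $f$ is $L$-Lipschitz and $\operatorname{dist}(u^0,\Omega^*)\le R$, anchored extragradient methods [2–4] and accumulative regularization [5] reach residual $\varepsilon$ with $O((L+\|A\|)R/\varepsilon)$ operations of each of these three kinds. Sun, Zhang and Zhao [6] keep the order $1/\varepsilon$ in the Lipschitz case and also obtain convergence under continuity alone. Sliding methods [7, 8] separate the costs of different parts of the problem, for gap criteria. The term $\|A\|R/\varepsilon$ cannot be improved if the norm is the only information about $A$ that enters the bound [9, 10].

Finer bounds are known for special problems. On a linear system, the conjugate gradient method pays one iteration for each large outlying eigenvalue, whatever its size [11]. Leading singular vectors can also be split off in advance by a randomized method [12], at the price of a logarithmic factor in the dimension. Closest to our work, Karmarkar, O'Carroll and Sidford [13] bound the number of products needed for a small duality gap in Euclidean bilinear games by means of Frobenius and Schatten norms.

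We show that a bound of the conjugate gradient type holds for the nonlinear problem (2), under the hypotheses of [1]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros, and put

$$\mathcal N_A(\rho)=\min_{k\ge0}\{k+1+\sigma_{k+1}\rho\}.\tag{3}$$

This is at most $1+\|A\|\rho$, and it can be smaller by an arbitrarily large factor. Our results are the following.

- For continuous monotone $f$ and $\Omega^*\neq\emptyset$, the whole sequence of iterates converges. With initial step size $R/\varepsilon$, residual $\varepsilon$ is reached after $O(\mathcal N_A(R/\varepsilon))$ products (Theorem 3.1). The constant does not depend on $f$, $X$ or the dimensions.
- If $f$ is $L$-Lipschitz and $L,R,\varepsilon$ are given, this count can be combined with $O(1+LR/\varepsilon)$ values of $f$. The number of projections keeps the previously known order (Theorem 3.2).
- For each list of singular values, no deterministic method improves the worst-case count of products, or of values of $f$, by more than an absolute constant (Theorem 4.1).

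From [13] we borrow the idea that a failed step exposes a large component of the matrix, which can then be stored explicitly. Failed trial steps are also used to learn a Jacobian in [14]. The new ingredient is an update for which the exposed components form a block diagonal compression of $K$. Failures are then bounded by the *number* of large singular values, regardless of their size. A rule that doubles or halves the step size finds the best $k$ in (3) automatically.

Section 2 collects the tools. Section 3 states the method and proves the upper bounds. Section 4 gives the worst-case examples.

## 2 Preliminaries

Norms are Euclidean, arithmetic is exact, and $O(\cdot)$ hides only absolute constants. We write $P_\Omega$ for the projection onto $\Omega$, which costs one projection onto $X$, and $N_\Omega$ for the normal cone. Accuracy is measured by

$$\operatorname{Res}(u)=\operatorname{dist}\bigl(0,F(u)+N_\Omega(u)\bigr),\qquad u\in\Omega.$$

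This dominates $\|Ax-b\|$. Since $P_\Omega$ is nonexpansive, it also controls the stopping criterion of [1]:

$$\|u-P_\Omega[u-\beta F(u)]\|\le\beta\operatorname{Res}(u)\qquad(\beta>0).$$

An operator $T=B+N_\Omega$ is called *regular* if $B$ is continuous and monotone on $\Omega$. We use the following standard facts [15]. A regular operator is monotone, has a closed graph, and has a closed convex set of zeros. For $\alpha>0$ and any $c$, the operator

$$G(u)=\alpha T(u)+u-c\tag{4}$$

is regular and strongly monotone with modulus one. It has exactly one zero $\hat z$, and $\|u-\hat z\|\le\|g\|$ whenever $g\in G(u)$.

**Definition 2.1.** A pair $(u,v)$ with $v\in T(u)$ is a *$\theta$-step of $T$ for $(\alpha,c,w)$* if

$$\|\alpha v+u-c\|\le\theta\|u-w\|.$$

This is a relative error condition in the spirit of [16]. For regular $T$, $v\in T(u)$ and $g=\alpha v+u-c$, we have $\|w-\hat z\|\le\|u-w\|+\|g\|$. Hence

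$$\|g\|\le\tfrac15\|w-\hat z\|\quad\Longrightarrow\quad(u,v)\text{ is a }\tfrac14\text{-step for }(\alpha,c,w).\tag{5}$$

The first lemma is the anchoring argument of [3, 4], in a form with variable steps and relative errors; see also [6, 17]. We include its proof for completeness.

**Lemma 2.1.** Let $T$ be regular and have a zero, and let $z$ be the zero nearest to a point $u_0$. Put $v_0=0$ and $\Lambda_0=0$. For $j\ge1$, let $\alpha_j>0$, $\Lambda_j=\Lambda_{j-1}+\alpha_j$, $\beta_j=\alpha_j/\Lambda_j$, and

$$c_j=\beta_ju_0+(1-\beta_j)u_{j-1},\qquad w_j=c_j-(1-\beta_j)\alpha_jv_{j-1}.$$

Suppose that $(u_j,v_j)$ is a $\theta$-step of $T$ for $(\alpha_j,c_j,w_j)$, where $\theta\le1$. Then

$$\|v_j\|\le2\|u_0-z\|/\Lambda_j.\tag{6}$$

If moreover $\theta<1$ and $\Lambda_j\to\infty$, then $u_j\to z$.

*Proof.* Translate so that $u_0=0$. Put $s_j=\Lambda_jv_j$ and $\eta_j=(\alpha_jv_j+u_j-c_j)/\beta_j$. We omit the index $j$ and mark the index $j-1$ by a prime. The definitions give

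$$u=(1-\beta)u'-\beta(s-\eta),\qquad u-w=-\beta(s-s'-\eta).\tag{7}$$

In particular, $\|\eta\|\le\theta\|s-s'-\eta\|$. By (7),

$$(1-\beta)(u-u')=-\beta(u+s-\eta),\qquad u-u'=-\beta(u'+s-\eta).$$

For $j\ge2$, multiply $(v-v')^\top(u-u')\ge0$ by $\Lambda'/\beta=\Lambda(1-\beta)/\beta$. This yields

$$-s^\top(u+s-\eta)+s'^\top(u'+s-\eta)\ge0.$$

For $j=1$ both terms vanish, so the inequality holds as well. With $\Phi_j=-2s_j^\top u_j-\|s_j\|^2$, it becomes

$$\Phi-\Phi'\ge\|s-s'-\eta\|^2-\|\eta\|^2\ge(1-\theta^2)\|s-s'-\eta\|^2.\tag{8}$$

Since $\Phi_0=0$ and $s^\top(u-z)\ge0$, we obtain

$$0\le\Phi\le-2s^\top z-\|s\|^2\le\|z\|^2.$$

Thus $\|s\|\le2\|z\|$, which is (6).

Now let $\theta<1$ and $\Lambda_j\to\infty$. Summing (8) shows that $\eta_j\to0$. By (7), $u_j$ is a convex combination of $u_{j-1}$ and the bounded vector $\eta_j-s_j$, so $\{u_j\}$ is bounded. Its cluster points are zeros of $T$, because $v_j\to0$. As $z$ is the projection of $0$ onto the set of zeros, the numbers $\xi_j=(\eta_j-z)^\top(u_j-z)$ satisfy $\limsup\xi_j\le0$.

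Take the inner product of

$$u-z=(1-\beta)(u'-z)-\beta s+\beta(\eta-z)$$

with $u-z$. Using $s^\top(u-z)\ge0$ and Young's inequality, we get

$$\|u-z\|^2\le(1-\beta)\|u'-z\|^2+2\beta\xi.$$

Multiplying by $\Lambda$ and summing gives $\|u_j-z\|^2\le2\Lambda_j^{-1}\sum_{i\le j}\alpha_i\xi_i$. The upper limit of the right side is at most zero. ∎

The next two lemmas show how to compute steps.

**Lemma 2.2.** Let $T=B+N_\Omega$ be regular. For any $(\alpha,c,w)$, a $\frac14$-step of $T$ can be found with finitely many values of $B$ and projections.

*Proof.* Put $\tilde B(u)=\alpha B(u)+u-c$, so that $G=\tilde B+N_\Omega$. Starting from $z_1=P_\Omega(w)$, let

$$\mu_i=\max\{1,\|\tilde B(z_i)\|\},\qquad z_{i+1}=P_\Omega\bigl[z_i-\tilde B(z_i)/(i\mu_i)\bigr].$$

Since $\tilde B(z_i)^\top(z_i-\hat z)\ge\|z_i-\hat z\|^2$, we have

$$\|z_{i+1}-\hat z\|^2\le\Bigl(1-\frac2{i\mu_i}\Bigr)\|z_i-\hat z\|^2+\frac1{i^2}.$$

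Therefore $\|z_i-\hat z\|$ converges, $\{\mu_i\}$ is bounded, and $\sum_i\|z_i-\hat z\|^2/i<\infty$. Hence $z_i\to\hat z$.

Put $u_i=P_\Omega[z_i-\tilde B(z_i)]$ and $g_i=z_i-u_i-\tilde B(z_i)+\tilde B(u_i)\in G(u_i)$. By continuity, $u_i\to\hat z$ and $g_i\to0$. If $w\ne\hat z$, the test $\|g_i\|\le\frac14\|u_i-w\|$ is eventually passed. If $w=\hat z$, it is passed for $i=1$, since then $g_1=0$. The required step is $(u_i,(g_i-u_i+c)/\alpha)$. ∎

**Lemma 2.3.** Let $T_1$ be regular, let $B$ be monotone and $\ell$-Lipschitz on $\Omega$, and let $T=B+T_1$.

(a) If $\alpha\ell\le\frac12$, a $\frac34$-step of $T$ for $(\alpha,c,w)$ is obtained from one $\frac14$-step of $T_1$ with step size $\alpha$, two values of $B$ and one projection.

(b) For any $\alpha>0$, put $J=30+\lceil20\alpha\ell\rceil$. A $\frac14$-step of $T$ for $(\alpha,c,w)$ is obtained from $2J$ values of $B$, $J$ projections, and $J$ $\frac14$-steps of $T_1$ whose step sizes sum to at most $10\alpha$.

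*Proof.* (a) Let $\bar w=P_\Omega(w)$, and let $(u,v_1)$ be a $\frac14$-step of $T_1$ for $(\alpha,c-\alpha B(\bar w),w)$. Since $\|u-\bar w\|\le\|u-w\|$,

$$\|\alpha(B(u)+v_1)+u-c\|\le\tfrac14\|u-w\|+\alpha\ell\|u-\bar w\|\le\tfrac34\|u-w\|.$$

(b) Put $\lambda=10/J\le\frac13$ and $\alpha'=\lambda\alpha/(1+\lambda)$. Then $\alpha'\ell\le\frac12$ and $J\alpha'\le10\alpha$. For any $c'$,

$$\lambda(\alpha v+u-c)+u-c'=(1+\lambda)\Bigl(\alpha'v+u-\frac{c'+\lambda c}{1+\lambda}\Bigr).$$

As $\frac34(1+\lambda)\le1$, part (a) with step size $\alpha'$ supplies a $1$-step of the operator $G$ in (4) for any $(\lambda,c',w')$. Apply Lemma 2.1 to $G$ with $u_0=w$ and $J$ steps of size $\lambda$. Since $\Lambda_J=10$, we obtain $g\in G(u)$ with $\|g\|\le\frac15\|w-\hat z\|$. Now use (5). ∎

For $T_1=N_\Omega$, one projection gives the exact step $u=P_\Omega(c)$, $v=(c-u)/\alpha$.

## 3 Main results

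We state the method for $T=K+H$, where $H$ is regular. Problem (2) is the case $H=h+N_\Omega$.

The method maintains a subspace $Z\subseteq\mathbb R^{n+m}$. It stores a matrix $V$ whose columns are an orthonormal basis of $Z$, together with $KV$. Let

$$Q=I-VV^\top,\qquad\hat K=K-QKQ.$$

Since $K^\top=-K$,

$$\hat K=(KV)V^\top-V(KV)^\top-V(V^\top KV)V^\top.$$

Thus $\hat K$ can be applied without access to $A$. It is skew-symmetric, and $\|\hat K\|\le2\|A\|$.

**Algorithm 3.1.** Anchored deflation method.

**Step 0.** Choose $u^0\in\mathbb R^{n+m}$ and $\alpha_0>0$. Set $v^0=0$, $\Lambda_0=0$, $Z=\{0\}$ and $j=0$.

**Step 1.** Put

$$\beta=\frac{\alpha_j}{\Lambda_j+\alpha_j},\qquad c=\beta u^0+(1-\beta)u^j,\qquad w=c-(1-\beta)\alpha_jv^j,$$

and compute $Kw$.

**Step 2.** Find a $\frac14$-step $(u,\hat v)$ for $(\alpha_j,c,w)$ of the regular operator

$$\hat T(u)=Kw+\hat K(u-w)+H(u).$$

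Compute $Ku$ and $e=Ku-Kw-\hat K(u-w)=QKQ(u-w)$.

**Step 3 (acceptance).** If $\alpha_j\|e\|\le\frac12\|u-w\|$, set

$$u^{j+1}=u,\quad v^{j+1}=\hat v+e,\quad\Lambda_{j+1}=\Lambda_j+\alpha_j,\quad\alpha_{j+1}=2\alpha_j.$$

**Step 4 (rejection).** Otherwise set $(u^{j+1},v^{j+1},\Lambda_{j+1})=(u^j,v^j,\Lambda_j)$ and $\alpha_{j+1}=\alpha_j/2$. Put

$$p=\frac{Q(u-w)}{\|Q(u-w)\|},\qquad q=\frac e{\|e\|},$$

and replace $Z$ by $Z+\operatorname{span}\{p,q,Kq\}$.

In both cases, increase $j$ by one and return to Step 1.

**Remark 3.1.** By Lemma 2.2, the step of $\hat T$ is found in finitely many operations, none of which involves $A$. At a rejection $e\ne0$, so $p$ and $q$ are defined. The vector $Kp$ is obtained from $Ku-Kw$ and $KV$. Updating $KV$ therefore needs only $Kq$ and $K(Kq)$. An iteration thus uses at most four products with $K$, that is, four with $A$ and four with $A^\top$.

**Remark 3.2.** At an accepted iteration, $\hat v+e\in T(u)$ and

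$$\|\alpha_j(\hat v+e)+u-c\|\le\tfrac34\|u-w\|.$$

Hence the accepted iterations form a sequence as in Lemma 2.1, with $\theta=\frac34$.

The following lemma is the reason for including $Kq$ in Step 4.

**Lemma 3.1.** For each $k\ge0$, at most $k$ rejected iterations satisfy $2\alpha_j\sigma_{k+1}\le1$. The same bound holds for the total over several runs with the same $K$, if each run starts with the final subspace $Z$ of the preceding one.

*Proof.* At a rejection, $p$ and $q$ are unit vectors orthogonal to the current $Z$, and

$$QKp=\delta q,\qquad\delta=\frac{\|e\|}{\|Q(u-w)\|}\ge\frac{\|e\|}{\|u-w\|}>\frac1{2\alpha_j}.$$

It follows that $q^\top Kp=\delta$ and $\delta\,p^\top q=p^\top Kp=0$. Moreover, $Kp\in Z+\operatorname{span}\{q\}$. So the new subspace contains all four vectors $p,q,Kp,Kq$, and the vectors $p,q$ of every later rejection are orthogonal to them.

Suppose that $k+1$ rejections satisfy $2\alpha_j\sigma_{k+1}\le1$, and denote their data by $(p_i,q_i,\delta_i)$. Then $W=(p_1,q_1,\dots,p_{k+1},q_{k+1})$ has orthonormal columns. The $2\times2$ blocks of $W^\top KW$ below the diagonal vanish by the orthogonality just shown. Those above it vanish by skew-symmetry. Hence

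$$W^\top KW=\bigoplus_{i=1}^{k+1}\begin{pmatrix}0&-\delta_i\\\delta_i&0\end{pmatrix},\qquad\delta_i>\sigma_{k+1}.$$

Thus $\|Kz\|>\sigma_{k+1}\|z\|$ for all nonzero $z$ in the range of $W$. By the min-max principle, $K$ has at least $2k+2$ singular values greater than $\sigma_{k+1}$. But $K^\top K=\operatorname{diag}(A^\top A,AA^\top)$, so it has at most $2k$. This is a contradiction.

The argument uses only that $K$ is fixed and $Z$ never shrinks, so it covers several runs. ∎

We next examine the step size rule.

**Lemma 3.2.** Let $\rho>0$ and $\sigma\ge0$. Suppose that at most $r$ of the iterations with $\Lambda_j<2\rho$ and $2\alpha_j\sigma\le1$ are rejected. Then there is a first index $M$ with $\Lambda_M\ge2\rho$, and

$$M\le20+17\sigma\rho+2r+|\log_2(\alpha_0/\rho)|,\qquad\sum_{j<M}\alpha_j\le12\rho+5\alpha_0.\tag{9}$$

*Proof.* Put $\tau=\max\{\sigma,1/\rho\}$ and $l_j=\lceil\log_2(2\alpha_j\tau)\rceil$. The integer $l_j$ rises by one at an acceptance and falls by one at a rejection.

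Fix $M'$ with $\Lambda_{M'}<2\rho$, and consider the first $M'$ iterations. Let $a_+$ and $a_-$ count the acceptances with $l_j\ge0$ and $l_j<0$, respectively. Let $r_+$ and $r_-$ count the rejections with $l_j>0$ and $l_j\le0$, respectively. Following the positive and negative parts of $l_j$, we find

$$r_+\le a_++\max\{l_0,0\},\qquad a_-\le r_-+\max\{-l_0,0\}.$$

If $l_j\le0$, then $2\alpha_j\sigma\le1$; thus $r_-\le r$. If $l_j\ge0$, then $\alpha_j>1/(4\tau)$; thus $a_+\le4\tau\Lambda_{M'}\le8\tau\rho$. Consequently

$$M'=a_++a_-+r_++r_-\le16\tau\rho+2r+|l_0|.$$

Since $1\le\tau\rho\le1+\sigma\rho$ and $|l_0|\le2+\tau\rho+|\log_2(\alpha_0/\rho)|$, we get

$$M'\le19+17\sigma\rho+2r+|\log_2(\alpha_0/\rho)|.$$

So $M$ exists, and $M'=M-1$ gives the first bound.

An acceptance adds $\alpha_j$ to the step size, and a rejection subtracts $\alpha_j/2$. Hence, for every $i$,

$$0<\alpha_i=\alpha_0+\Lambda_i-\tfrac12\sum_{j<i,\ j\text{ rejected}}\alpha_j.$$

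For $i=M$ this gives $\sum_{j<M}\alpha_j\le3\Lambda_M+2\alpha_0$. For $i=M-1$ it gives $\Lambda_M\le2\Lambda_{M-1}+\alpha_0<4\rho+\alpha_0$. The second bound follows. ∎

We can now prove the main theorem.

**Theorem 3.1.** Let $f$ be continuous and monotone on $X$, and let $\Omega^*\ne\emptyset$. Apply Algorithm 3.1 with $H=h+N_\Omega$ and any $\alpha_0>0$.

(i) The whole sequence $\{u^j\}$ converges to the point of $\Omega^*$ nearest to $u^0$.

(ii) Let $\varepsilon,R>0$ and $\operatorname{dist}(u^0,\Omega^*)\le R$. Then $\operatorname{Res}(u^j)\le\|v^j\|\le\varepsilon$ for all

$$j\ge20\,\mathcal N_A(R/\varepsilon)+|\log_2(\alpha_0\varepsilon/R)|.$$

In particular, for $\alpha_0=R/\varepsilon$, residual $\varepsilon$ is reached with at most $160\,\mathcal N_A(R/\varepsilon)$ products with $A$ or $A^\top$ in total.

*Proof.* Let $\rho>0$, and let $k$ attain the minimum in (3). By Lemma 3.1, Lemma 3.2 applies with $\sigma=\sigma_{k+1}$ and $r=k$. Therefore the first index $M$ with $\Lambda_M\ge2\rho$ satisfies

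$$M\le20\,\mathcal N_A(\rho)+|\log_2(\alpha_0/\rho)|.\tag{10}$$

As $\rho$ is arbitrary, $\Lambda_j\to\infty$. Part (i) follows from Remark 3.2 and Lemma 2.1, because a rejection only repeats the current point.

For (ii), take $\rho=R/\varepsilon$. For $j\ge M$ we have $v^j\in F(u^j)+N_\Omega(u^j)$, and (6) gives $\|v^j\|\le2R/\Lambda_j\le\varepsilon$. The products are counted by Remark 3.1. ∎

Under continuity alone, the number of values of $f$ used up to any iteration is finite, but we give no bound for it. In the Lipschitz case, the costs of $f$ and $A$ separate completely.

**Theorem 3.2.** In addition to the assumptions of Theorem 3.1, let $f$ be $L$-Lipschitz on $X$. Suppose that $L$, $\varepsilon>0$ and a positive $R\ge\operatorname{dist}(u^0,\Omega^*)$ are given, and put $\rho=R/\varepsilon$. Then one deterministic method, which is not given the singular values, finds $u\in\Omega$ with $\operatorname{Res}(u)\le\varepsilon$ using

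- $O(\mathcal N_A(\rho))$ products with $A$ and $A^\top$,
- $O(1+L\rho)$ values of $f$, and
- $O(1+(L+\|A\|)\rho)$ projections onto $X$.

*Proof.* Write $\mathcal N=\mathcal N_A(\rho)$, let $k$ attain the minimum in (3), and put $J=1+\lceil4L\rho\rceil$.

*First stage.* Run Algorithm 3.1 with $\alpha_0=\rho$ until $\Lambda_j\ge2\rho$, but for at most $J$ iterations. Carry out Step 2 by two nested applications of Lemma 2.3(b). The outer one has $B=h$ and $\ell=L$. The inner one has $B(u)=Kw+\hat K(u-w)$, $T_1=N_\Omega$ and $\ell=\|\hat K\|$, which is computable from the stored data.

Iteration $j$ then uses $O(1+\alpha_jL)$ values of $f$ and $O(1+\alpha_j(L+\|A\|))$ projections. By (9) and (10), there are at most $\min\{J,20\mathcal N\}$ iterations, and their step sizes sum to at most $17\rho$. So this stage respects all three bounds. If it reaches $\Lambda_j\ge2\rho$, we are done by (6). Otherwise (10) shows that

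$$J<20\mathcal N.\tag{11}$$

*Second stage.* Apply the scheme of Lemma 2.1 to $F+N_\Omega$, starting from $u^0$, with $J$ steps of size $\alpha=2\rho/J$. By (6), the last point has residual at most $\varepsilon$. Since $\alpha L\le\frac12$, Lemma 2.3(a) reduces each step to two values of $f$, one projection, and a $\frac14$-step of $K+N_\Omega$ for some $(\alpha,c,w)$.

To find this last step, run Algorithm 3.1 with

$$H(u)=(u-c)/\alpha+N_\Omega(u),$$

starting point $w$ and initial step size $5\alpha$, until $\Lambda_j\ge10\alpha$. This needs no value of $f$. If $\hat z$ is the zero of $K+H$, then (6) gives $u$ and $g\in Ku+H(u)$ with $\|\alpha g\|\le\frac15\|w-\hat z\|$. By (5), the pair $(u,g-(u-c)/\alpha)$ is the required step.

We pass the subspace $Z$ from each of these $J$ runs to the next. Let $r_i$ count the rejections in run $i$ with $2\alpha_j\sigma_{k+1}\le1$. Lemma 3.1 gives $\sum_ir_i\le k$. By Lemma 3.2, with $5\alpha$ in place of $\rho$, run $i$ has

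$$M_i\le20+85\sigma_{k+1}\alpha+2r_i$$

iterations, and its step sizes sum to at most $85\alpha$. By (11),

$$\sum_iM_i\le20J+170\sigma_{k+1}\rho+2k=O(\mathcal N).$$

This bounds the products.

In these runs, $\hat T$ is $N_\Omega$ plus a monotone affine map with Lipschitz constant at most $\|\hat K\|+1/\alpha$. By Lemma 2.3(b), run $i$ uses $O(M_i+\alpha\|A\|)$ projections. Their total is $O(\mathcal N+\|A\|\rho)=O(1+\|A\|\rho)$. Finally, the stage uses $2J$ values of $f$. ∎

**Remark 3.3.** The proofs use only that $\Omega$ is closed and convex. With $\Omega=X\times\{y\mid y\le0\}$, both theorems therefore hold for the constraints $Ax\le b$.

**Remark 3.4.** Each rejection increases $\dim Z$ by at most three. Storing and applying $\hat K$ takes $O((n+m)\dim Z)$ memory and arithmetic. Saving products is thus useful when $A$ is dense or is available only through an expensive routine. For very sparse $A$ it need not save time.

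## 4 Worst-case examples

We report no numerical tests. Instead, this section shows that the counts of products and of values of $f$ are sharp. The proof adapts the resisting rotation argument of [9, 10] to a matrix whose singular values are all prescribed.

**Theorem 4.1.** Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ and $R,\varepsilon,L>0$ be given. Consider the problems (2) with $f$ continuous and monotone, with $\operatorname{dist}(0,\Omega^*)\le R$, and with $A$ having exactly these singular values.

(i) Suppose that a deterministic method knows all the data except $A$, and accesses $A$ through at most $N$ products with $A$ or $A^\top$. If it returns $u\in\Omega$ with $\operatorname{Res}(u)\le\varepsilon$ for all such problems with $n=2m$, then

$$N\ge\mathcal N_A(R/\varepsilon)/9-1.$$

(ii) Suppose that a deterministic method knows all the data except $f$, and uses at most $N$ values of $f$. If it returns such a point for all such problems with $L$-Lipschitz $f$, in every dimension $n$, then

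$$N\ge LR/(6\varepsilon)-1.$$

*Proof.* (i) Put $d=3N+3$. We shall prove

$$\varepsilon\ge\sigma_dR/(2d).\tag{12}$$

Taking $k=d-1$ in (3) then gives $\mathcal N_A(R/\varepsilon)\le3d$, which is the assertion. We may assume $\sigma_d>0$, and so $d\le m$.

Let $D\in\mathbb R^{m\times m}$ have the entries $D_{ii}=\sigma_d/2$ for $i\le d$ and $D_{i+1,i}=-\sigma_d/2$ for $i<d$, and zeros elsewhere. It is supported on the first $d$ coordinates, and $\|D\|\le\sigma_d$. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, the matrix $\Sigma^2-DD^\top$ is therefore positive semidefinite and tridiagonal. By Cholesky factorization, with a passage to the limit in the singular case, it equals $CC^\top$ for a lower bidiagonal $C$.

For an orthogonal matrix $U$ whose first column is the coordinate vector $e_1$, define

$$A=\bigl(UDU^\top,\ UCU^\top\bigr),\quad X=\mathbb R^m\times\{0\},\quad f=0,\quad b=\gamma e_1,\quad\gamma=\frac{\sigma_dR}{2\sqrt d}.$$

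Then $AA^\top=U\Sigma^2U^\top$, so $A$ has the prescribed singular values. Let $\mathbf 1$ have ones in its first $d$ coordinates and zeros elsewhere. Since $D\mathbf 1=(\sigma_d/2)e_1$, the pair

$$x^*=\bigl((R/\sqrt d)\,U\mathbf 1,\ 0\bigr),\qquad y^*=0$$

belongs to $\Omega^*$ and has norm $R$.

We choose the columns of $U$ while the method runs. Suppose that $i$ columns have been fixed. A query involves at most two vectors of $\mathbb R^m$: either $y$, or the two halves of $x$. Append two orthonormal columns so that these vectors lie in the span of the first $i+2$ columns, and then append one more. Multiplication by $D$, $C$ or their transposes extends an initial support by at most one coordinate. Hence the answer is the same for all orthogonal completions of these $i+3$ columns.

After the queries, at most $3N+1$ columns are fixed. Let $x=(x',0)$ be the primal output. Append one column so that $x'$ lies in the span of the fixed columns, and complete $U$. All the answers are consistent with this $U$, and $\xi=U^\top x'$ has $\xi_d=0$. Thus

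$$\mathbf 1^\top(D\xi-\gamma e_1)=\tfrac12\sigma_d\xi_d-\gamma=-\gamma.$$

It follows that

$$\varepsilon\ge\|Ax-b\|=\|D\xi-\gamma e_1\|\ge\gamma/\sqrt d,$$

which is (12).

(ii) Keep $d=3N+3$. Take $D$ and $U$ of order $d$, and replace $\sigma_d$ by $L$ in $D$ and $\gamma$. On $X=\mathbb R^d\times\mathbb R^m$, let

$$f(x',x'')=(UDU^\top x'-\gamma e_1,\ 0),\qquad A=(0,\Sigma),\qquad b=0.$$

The matrix $2D/L$ is the identity minus a contraction, so $f$ is monotone and $L$-Lipschitz. The same pair $(x^*,y^*)$ is a solution of norm $R$. Choosing $U$ as above, now in response to the evaluations of $f$, gives

$$\operatorname{Res}(u)\ge\|UDU^\top x'-\gamma e_1\|\ge LR/(2d).$$

Hence $6N+6\ge LR/\varepsilon$. ∎

By Theorems 3.1 and 4.1, the deterministic worst-case number of products lies between $\mathcal N_A(R/\varepsilon)/9-1$ and $160\,\mathcal N_A(R/\varepsilon)$ for every list of singular values. We make no optimality claim for randomized methods or for the number of projections.

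Table 1 compares (3) with the bound in terms of the norm.

**Table 1.** Product counts, up to absolute constants, for $\rho=R/\varepsilon\ge1$.

| Singular values | $\lVert A\rVert\rho$ | Upper bound for $\mathcal N_A(\rho)$ |
|---|---|---|
| $\sigma_i=i^{-s}$, $s>0$ | $\rho$ | $3\rho^{1/(1+s)}$ |
| $\sigma_i=2^{1-i}$ | $\rho$ | $3+\log_2\rho$ |
| $\sigma_1=\Gamma$, $\sigma_{k+1}\le1$ | $\Gamma\rho$ | $k+1+\rho$ |

For the Schatten norm $\|A\|_p$, the inequality $\sigma_i\le\|A\|_p\,i^{-1/p}$ gives

$$\mathcal N_A(\rho)\le1+2(\|A\|_p\,\rho)^{p/(p+1)}$$

for all $p\ge1$ at once. Bounds of the kind obtained in [13] for the gap of a game therefore hold for the residual of (2). The last row of Table 1 shows that (3) is strictly stronger: every Schatten norm grows with $\Gamma$, while $\mathcal N_A(\rho)$ stays bounded.
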